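\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\umax}{u_{\mathrm{max}}}

\begin{document}

\title{Universality in Compressed Sensing with Sublinear Sparsity: Fourier and Hadamard Measurements Are Exactly as Good as Gaussian Ones}
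\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the minimum square error in estimating a random $k$-sparse, $N$-dimensional signal from $M\sim\delta k\log(N/k)$ noisy measurements, where $k\to\infty$ and $k/N\to0$ at arbitrary rates. The rows of the sensing matrix are independent, but the elements of a row only have to satisfy moment conditions. Randomly subsampled Fourier, cosine, and Hadamard matrices are covered, as well as nonlinear output channels. The normalized mutual information is proved to converge to the minimum of a scalar potential that does not depend on the distribution of the rows. As a direct theorem, the minimizer of the potential is an achievable square error when it is unique and the channel is identifiable. As a converse theorem, no estimator does better. In particular, the all-or-nothing threshold $\delta=2/\log(1+\mathrm{SNR})$ of Gaussian matrices is also the threshold of subsampled Hadamard matrices, for every signal-to-noise ratio (SNR) and every sublinear sparsity. The main tool is a central limit theorem that holds under arbitrary side information: once the nearly known signal elements are disclosed, the remaining elements act on a new measurement as Gaussian noise.
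\end{abstract}

\section{Introduction}
\subsection{Motivation}
\IEEEPARstart{C}{onsider} the recovery of a $k$-sparse vector $\x\in\mathbb{R}^{N}$ from $M$ conditionally independent measurements
\begin{equation}\label{model}
y_{m}\sim W_{\z_{m}},\quad \z_{m}=k^{-1/2}\A_{m}\x,\quad m=1,\ldots,M.
\end{equation}
The known rows $\A_{m}\in\mathbb{R}^{d\times N}$ are independent and identically distributed (i.i.d.) and independent of $\x$. The notation $W_{\z}$ stands for the output distribution of a channel with input $\z\in\mathbb{R}^{d}$. The integer $d$ is fixed: $d=1$ for real measurements and $d=2$ for complex ones. The main example is the linear model
\begin{equation}\label{linear}
y_{m}=k^{-1/2}\A_{m}\x+\omega_{m},\quad \omega_{m}\sim\mathcal{N}(0,\sigma^{2}),\quad d=1.
\end{equation}
The support $\cS$ of $\x$ is uniform over the subsets of size $k$. The non-zero elements are independent copies of a random variable $U$ with finite support $\mathcal{U}\subset\mathbb{R}\setminus\{0\}$. All limits are taken as
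\begin{equation}\label{limit}
k\to\infty,\quad L=\log(N/k)\to\infty,\quad \frac{M}{kL}\to\delta\in(0,\infty).
\end{equation}
The square error of an estimator $\hat{\x}$ is $k^{-1}\E[\|\x-\hat{\x}\|^{2}]$.

Message-passing algorithms for this regime were developed in \cite{Takeuchi25,Takeuchi26a}. To see whether their denoiser can be improved, Takeuchi~\cite{Takeuchi26b} proved direct and converse theorems for the observation of $\x$ itself in Gaussian noise. He pointed out that the known limits of compressed sensing could not be used for that purpose, because they rely on matrices with i.i.d.\ elements. The same restriction excludes the subsampled fast transforms that are used in practice. This paper removes the restriction.

For i.i.d.\ matrices, sample complexity was studied in \cite{Wainwright09,Scarlett17}. For Gaussian matrices and $U=1$, Reeves, Xu, and Zadik~\cite{Reeves20}, following \cite{Gamarnik17}, proved that the square error in (\ref{linear}) jumps from $1$ to $0$ at $\delta=2/\log(1+\sigma^{-2})$. Their converse requires $k\leq N^{1/2-\epsilon}$ and high SNR. Luneau,  Barbier, and Macris~\cite{Luneau20} obtained the limiting mutual information for discrete $U$ and general channels, for Gaussian matrices with $k\geq N^{8/9+\epsilon}$. Extensions beyond Gaussian matrices, such as \cite{Korada11,Takeishi14}, use the independence of the elements.

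For subsampled Fourier and Hadamard matrices, $\mathcal{O}(k\log N)$ rows are known to suffice~\cite{Candes06,Candes11}, with prefactors that are not sharp. Gaussian-like behavior of such matrices was observed numerically~\cite{Donoho09,Barbier15}. Universality for dependent elements has been proved for particular algorithms and convex estimators~\cite{Wang24,Dudeja24,Mesforush26}, but those results do not determine the error of the optimal estimator.

The usual proofs break down for these matrices. A random Hadamard row contains only $\log_{2}N$ random bits. The probability of confusing two signals is not a function of their distance. Moreover, some pairs of sparse signals have identical Walsh--Hadamard measurements until $M$ is of order $kL\log k$~\cite{Blasiok19}, which is far beyond (\ref{limit}).

\subsection{Contributions}
This paper has three contributions: a formula for the mutual information, achievability, and a converse. They hold under two assumptions, in which $K\geq1$ does not depend on $N$. Let $\A=(\bs{a}_{1},\ldots,\bs{a}_{N})$ have the distribution of $\A_{m}$.

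\begin{assumption}[Rows]\label{A_rows}
For all $\bs{v}\in\mathbb{R}^{N}$ and all $n$,
\begin{equation}\label{riesz}
K^{-1}\|\bs{v}\|^{2}\leq\E[\|\A\bs{v}\|^{2}]\leq K\|\bs{v}\|^{2},\quad
\E[\|\bs{a}_{n}\|^{6}]\leq K.
\end{equation}
Furthermore, $\bs{C}_{n}=\bs{a}_{n}\bs{a}_{n}^{\T}-\bs{I}_{d}$ satisfies
\begin{equation}\label{flat}
\frac{1}{N^{2}}\sum_{n,l=1}^{N}\left|\E[\mathrm{Tr}(\bs{C}_{n}\bs{C}_{l})]\right|\to0.
\end{equation}
\end{assumption}

\begin{assumption}[Channel]\label{A_channel}
The channel does not depend on $N$, its output space is standard Borel, and $D(W_{\z}\|W_{\z'})\leq K\|\z-\z'\|^{2}$ holds for all $\z,\z'\in\mathbb{R}^{d}$.
\end{assumption}

Any row of pairwise independent uniform signs satisfies Assumption~\ref{A_rows}. Section~\ref{sec_examples} verifies both assumptions for standard matrices and channels.

Let $P=\E[U^{2}]$, and let $\G$ and $\G'$ be independent standard Gaussian vectors in $\mathbb{R}^{d}$. For $\tau\in[0,P]$, define
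\begin{align}
J(\tau)&=I(\G';Y|\G),\quad Y\sim W_{\sqrt{P-\tau}\G+\sqrt{\tau}\G'},\\
R(\tau)&=\min\left\{\E[r(U)]: \E[r(U)U^{2}]=P-\tau\right\},\label{R}
\end{align}
where the minimum is over $r:\mathcal{U}\to[0,1]$. Thus, $R(\tau)$ is the smallest fraction of the non-zero elements whose removal leaves power $\tau$. The potential is
\begin{equation}
\Phi_{\delta}(\tau)=R(\tau)+\delta J(\tau).
\end{equation}
We write $O_{m}=(\A_{m},y_{m})$ and $O^{m}=(O_{1},\ldots,O_{m})$.

\begin{theorem}[Mutual Information]\label{th_MI}
Under Assumptions~\ref{A_rows} and \ref{A_channel},
\begin{equation}\label{formula}
\frac{I(\x;O^{M})}{kL}\to\min_{\tau\in[0,P]}\Phi_{\delta}(\tau).
\end{equation}
\end{theorem}

The right-hand side is the expression found in \cite{Luneau20} for Gaussian matrices. Theorem~\ref{th_MI} says that it is universal, both in the rows and in the sparsity. For the next result, let $Q_{\tau,\bs{v}}=\E[W_{\bs{v}+\sqrt{\tau}\G}]$.

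\begin{theorem}[Achievability]\label{th_direct}
Under Assumptions~\ref{A_rows} and \ref{A_channel}, suppose that $\Phi_{\delta}$ has a unique minimizer $\tau_{*}$ and that $\bs{v}\mapsto Q_{\tau_{*},\bs{v}}$ is injective. Then,
\begin{equation}
\limsup\frac{1}{k}\E\left[\|\x-\E[\x|O^{M}]\|^{2}\right]\leq\tau_{*}.
\end{equation}
\end{theorem}

The minimizer is unique for all but finitely many $\delta$. Injectivity always holds in the linear model. It excludes channels with symmetries, such as the loss of phase.

\begin{theorem}[Converse]\label{th_converse}
Under Assumptions~\ref{A_rows} and \ref{A_channel}, let $\tau_{*}$ be the smallest minimizer of $\Phi_{\delta}$. Then, every estimator satisfies
\begin{equation}
\liminf\frac{1}{k}\E\left[\|\x-\hat{\x}(O^{M})\|^{2}\right]\geq\tau_{*}.
\end{equation}
\end{theorem}

Theorems~\ref{th_direct} and \ref{th_converse} match for every amplitude distribution, including the regime of partial recovery. The following special case gives the sample complexity.

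\begin{corollary}\label{corollary}
Consider the linear model~(\ref{linear}) under Assumption~\ref{A_rows}, and let
\begin{equation}\label{delta_opt}
\delta_{\mathrm{opt}}=\max_{u\in\mathcal{U}}\frac{2\PP(U^{2}\leq u^{2})}{\log(1+\sigma^{-2}\E[U^{2}1(U^{2}\leq u^{2})])}.
\end{equation}
The minimum square error tends to zero if $\delta>\delta_{\mathrm{opt}}$ and stays bounded away from zero if $\delta<\delta_{\mathrm{opt}}$. For $|U|=1$ we have $\delta_{\mathrm{opt}}=2/\log(1+\sigma^{-2})$, and the minimum square error tends to $1$ for all $\delta<\delta_{\mathrm{opt}}$.
\end{corollary}

The proofs rest on Theorem~\ref{th_CLT} below, a conditional central limit theorem (CLT) for one new measurement. The idea of evaluating mutual information through such a CLT is due to Reeves and Pfister~\cite{Reeves19,Reeves17}. Their CLT uses the Gaussianity of the row. The CLT in this paper is derived from the randomness of the support instead.

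\subsection{Organization}
Section~\ref{sec_MI} states the conditional CLT and proves Theorem~\ref{th_MI}. Theorems~\ref{th_direct} and \ref{th_converse} are proved in Sections~\ref{sec_direct} and \ref{sec_converse}. Section~\ref{sec_examples} gives examples and derives Corollary~\ref{corollary}. Conclusions are drawn in Section~\ref{sec_conclusions}. The conditional CLT and the auxiliary lemmas are proved in the appendices.

\subsection{Notation}
Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\umax=\max_{u\in\mathcal{U}}|u|$. We write $D(\cdot\|\cdot)$, $\dTV$, and $\dBL$ for the Kullback--Leibler divergence, the total variation distance, and the bounded Lipschitz distance. Conditional distributions are denoted by $\mathcal{L}(\cdot|\cdot)$. Constants $C,c>0$ do not depend on $N$ and may change from line to line.

The vector $\x_{\cB}\in\mathbb{R}^{N}$ equals $\x$ on $\cB\subset\cS$ and is zero elsewhere, so that it determines $\cB$. The row $\A$ is always new, i.e.\ independent of $\x$ and of all previously defined variables. We put
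\begin{equation}
\z_{\cB}=k^{-1/2}\A\x_{\cB},\quad \z=\z_{\cS},\quad y\sim W_{\z},
\end{equation}
and $\tau_{\cB}=\max\{P-k^{-1}\|\x_{\cB}\|^{2},0\}$. By the law of large numbers, every random set $\cB\subset\cS$ satisfies
\begin{equation}\label{tau}
\E\left[\left|k^{-1}\|\x-\x_{\cB}\|^{2}-\tau_{\cB}\right|\right]\to0.
\end{equation}

\section{Mutual Information}\label{sec_MI}
\subsection{Proof Overview}
The potential is the cost of a two-part description. A fraction $R(\tau)$ of the non-zero elements is disclosed at $L$ nats each. The others are treated as Gaussian noise, at $J(\tau)$ nats per measurement. This gives the upper bound in (\ref{formula}).

For the lower bound, we must exclude that the measurements reveal some function of the signal that helps to predict further measurements without locating any element. The following theorem excludes this for all side information.

\begin{theorem}[Conditional CLT]\label{th_CLT}
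Suppose Assumption~\ref{A_rows}. For each $N$, let $V$ be any random variable jointly distributed with $\x$. Then, there is a random set $\cD\subset\cS$, generated from $(\x,V)$, such that with $\cF=(V,\x_{\cD})$
\begin{gather}
H(\x_{\cD}|V)=o(kL),\label{P1}\\
\E\left[\|\E[\x|\cF]-\x_{\cD}\|^{2}\right]=o(k),\label{P2}\\
\E\left[\dBL\big(\mathcal{L}(\z|\cF,\A),\mathcal{N}(\z_{\cD},\tau_{\cD}\bs{I}_{d})\big)\right]\to0.\label{P3}
\end{gather}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_CLT}.
\end{IEEEproof}

We also use five elementary lemmas, which are proved in Appendix~\ref{app_elementary}.

\begin{lemma}\label{lem_entropy}
Every random set $\cB\subset\cS$ satisfies $L\E[|\cB|]\leq H(\x_{\cB})\leq L\E[|\cB|]+Ck$.
\end{lemma}

\begin{lemma}\label{lem_continuity}
Let $X$ take at most $q$ values. If the distribution of $(X,Z)$ is changed by $\epsilon$ in total variation, then $H(X|Z)$ changes by at most $\epsilon\log(q/\eta)-\log(1-\eta)$ for every $\eta\in(0,1)$.
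\end{lemma}

\begin{lemma}\label{lem_J}
The function $J$ is non-decreasing, concave, and Lipschitz-continuous, with $J(0)=0$.
\end{lemma}

\begin{lemma}\label{lem_prior}
The sequence $\|\z\|^{2}$ is uniformly integrable, and
\begin{equation}\label{quenched}
\E[e^{\ii\bs{\lambda}^{\T}\z}|\x]\to e^{-P\|\bs{\lambda}\|^{2}/2}
\end{equation}
holds in mean for all $\bs{\lambda}\in\mathbb{R}^{d}$. Let $\cB$ contain each $n\in\cS$ independently with probability $r(x_{n})$, and put $\tau=P-\E[r(U)U^{2}]$. Then, $(\z_{\cB},\z-\z_{\cB})$ converges in distribution to $(\sqrt{P-\tau}\G,\sqrt{\tau}\G')$.
\end{lemma}

\begin{lemma}\label{lem_Fourier}
Let $\mu_{N}$ be random distributions on $\mathbb{R}^{d}$ with bounded expected second moments and characteristic functions $\hat{\mu}_{N}$. Let $t_{N}\in[0,P]$ be random. If $\hat{\mu}_{N}(\bs{\lambda})-e^{-t_{N}\|\bs{\lambda}\|^{2}/2}\to0$ in mean for every $\bs{\lambda}$, then $\E[\dBL(\mu_{N},\mathcal{N}(\bs{0},t_{N}\bs{I}_{d}))]\to0$.
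\end{lemma}

\subsection{Upper Bound}
Fix $\tau$, let $r$ attain (\ref{R}), and generate $\cB$ from $\x$ as in Lemma~\ref{lem_prior}. The measurements are i.i.d.\ given $(\x,\cB)$. Hence, Lemma~\ref{lem_entropy} yields
\begin{align}
I(\x;O^{M})&\leq H(\x_{\cB})+I(\x;O^{M}|\x_{\cB})\nonumber\\
&\leq kLR(\tau)+Ck+MI(\x;y|\A,\x_{\cB}).\label{upper1}
\end{align}
Let $[\cdot]$ denote rounding to the nearest point of the finite set $\eta\mathbb{Z}^{d}\cap[-1/\eta,1/\eta]^{d}$. The output $y$ depends on the other variables only through $\z$, and $[\z_{\cB}]$ is a function of $(\A,\x_{\cB})$. Thus,
\begin{align}
I(\x;y|\A,\x_{\cB})&\leq I(\z;y|[\z_{\cB}])\nonumber\\
&\leq I([\z];y|[\z_{\cB}])+K\E[\|\z-[\z]\|^{2}],\label{upper2}
\end{align}
where we have used $I(\z;y|[\z],[\z_{\cB}])\leq\E[D(W_{\z}\|W_{[\z]})]$.

Put $\bs{Z}_{0}=\sqrt{P-\tau}\G$, $\bs{Z}=\bs{Z}_{0}+\sqrt{\tau}\G'$, and $Y\sim W_{\bs{Z}}$. By Lemma~\ref{lem_prior}, there is a coupling under which $(\z_{\cB},\z)\to(\bs{Z}_{0},\bs{Z})$ almost surely. The limits almost surely avoid the boundaries of the rounding cells. By Pinsker's inequality, $\z\mapsto W_{\z}$ is Lipschitz-continuous in total variation. Therefore, $([\z_{\cB}],[\z],y)$ converges to $([\bs{Z}_{0}],[\bs{Z}],Y)$ in total variation. By Lemma~\ref{lem_continuity}, the first term in (\ref{upper2}) converges to
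\begin{align}
I([\bs{Z}];Y|[\bs{Z}_{0}])&\leq J(\tau)+I(\bs{Z}_{0};Y|[\bs{Z}_{0}])\nonumber\\
&\leq J(\tau)+K\E[\|\bs{Z}_{0}-[\bs{Z}_{0}]\|^{2}].
\end{align}
The last step uses $D(Q_{\tau,\bs{v}}\|Q_{\tau,\bs{v}'})\leq K\|\bs{v}-\bs{v}'\|^{2}$, which follows from the convexity of the divergence. The second term in (\ref{upper2}) converges to $K\E[\|\bs{Z}-[\bs{Z}]\|^{2}]$ by uniform integrability. Letting $\eta\to0$ and returning to (\ref{upper1}), we obtain
\begin{equation}\label{upper}
\limsup\frac{I(\x;O^{M})}{kL}\leq\min_{\tau}\Phi_{\delta}(\tau).
\end{equation}

\subsection{Lower Bound}
\begin{lemma}\label{lem_lower}
If $\cD$ satisfies (\ref{P1}) and (\ref{P3}) for $V=O^{M}$, then
\begin{equation}\label{lower}
\frac{I(\x;O^{M})}{kL}\geq\E[\Phi_{\delta}(\tau_{\cD})]-o(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given $\x$, the set $\cD$ takes at most $2^{k}$ values, so that $I(\x_{\cD};O^{M}|\x)\leq k\log2$. Expanding $I(\x,\x_{\cD};O^{M})$ in two ways and using Lemma~\ref{lem_entropy} and (\ref{P1}), we have
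\begin{align}
I(\x;O^{M})&\geq I(\x_{\cD};O^{M})+I(\x;O^{M}|\x_{\cD})-k\log2\nonumber\\
&\geq L\E[|\cD|]+I(\x;O^{M}|\x_{\cD})-o(kL).\label{lower1}
\end{align}

For the first term, let $k\pi_{u}$ count the indices $n\in\cD$ with $x_{n}=u$. The law of large numbers gives $\pi_{u}\leq\PP(U=u)+o(1)$ in probability. We substitute $r(u)=\min\{\pi_{u}/\PP(U=u),1\}$ into (\ref{R}). Since $R$ is continuous and piecewise linear, we obtain
\begin{equation}\label{lower2}
k^{-1}\E[|\cD|]\geq\E[R(\tau_{\cD})]-o(1).
\end{equation}

For the second term, fix a finite partition $\Pi$ of the output space, and let $\bar{y}$ be the cell that contains $y$. The chain rule gives
\begin{equation}\label{lower3}
I(\x;O^{M}|\x_{\cD})\geq\sum_{m=1}^{M}I(\x;\bar{y}_{m}|\A_{m},O^{m-1},\x_{\cD}).
\end{equation}
We replace $O_{m}$ by the new measurement $(\A,y)$. The divergence between the distributions of $(\x,\x_{\cD},O^{m-1},O_{m})$ and $(\x,\x_{\cD},O^{m-1},(\A,y))$ is $\epsilon_{m}=I(\x_{\cD};O_{m}|\x,O^{m-1})$, and $\sum_{m}\epsilon_{m}\leq k\log2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{k/M}\to0$ on average over $m$. Each term in (\ref{lower3}) is a difference of two conditional entropies of $\bar{y}_{m}$. Hence, Lemma~\ref{lem_continuity} yields
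\begin{align}
&M^{-1}I(\x;O^{M}|\x_{\cD})\nonumber\\
&\geq\frac{1}{M}\sum_{m=1}^{M}H(\bar{y}|\A,O^{m-1},\x_{\cD})-H(\bar{y}|\A,\x)-o(1)\nonumber\\
&\geq H(\bar{y}|\A,\cF)-H(\bar{y}|\A,\x)-o(1).\label{lower4}
\end{align}

It remains to evaluate these entropies. Property (\ref{P3}) implies
\begin{equation}
\E[e^{\ii\bs{\lambda}^{\T}\z}|\cF]-e^{-\tau_{\cD}\|\bs{\lambda}\|^{2}/2}\E[e^{\ii\bs{\lambda}^{\T}\z_{\cD}}|\cF]\to0
\end{equation}
in mean. The first term tends to $e^{-P\|\bs{\lambda}\|^{2}/2}$ by (\ref{quenched}). Lemma~\ref{lem_Fourier} therefore gives
\begin{equation}\label{zD}
\E\left[\dBL\big(\mathcal{L}(\z_{\cD}|\cF),\mathcal{N}(\bs{0},(P-\tau_{\cD})\bs{I}_{d})\big)\right]\to0.
\end{equation}
Let $h_{\tau}(\bs{v})$ be the entropy of $\Pi$ under $Q_{\tau,\bs{v}}$. These functions are bounded and uniformly equicontinuous. By (\ref{P3}), (\ref{zD}), and Lemma~\ref{lem_prior}, the difference in (\ref{lower4}) equals
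\begin{equation}
\E[h_{\tau_{\cD}}(\z_{\cD})]-\E[h_{0}(\z)]+o(1)=\E[J_{\Pi}(\tau_{\cD})]+o(1),
\end{equation}
where $J_{\Pi}$ is the function $J$ of the quantized channel. Along increasingly fine partitions that generate the Borel sets, $J_{\Pi}$ increases to $J$. The convergence is uniform by Dini's theorem, because Lemma~\ref{lem_J} also applies to the quantized channels. Combining this with (\ref{lower1}) and (\ref{lower2}) proves (\ref{lower}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th_MI}]
Theorem~\ref{th_CLT} provides a set $\cD$ to which Lemma~\ref{lem_lower} applies. The bounds (\ref{upper}) and (\ref{lower}) then give (\ref{formula}).
\end{IEEEproof}

The two bounds also imply $\E[\Phi_{\delta}(\tau_{\cD})]\to\min\Phi_{\delta}$. Since $\Phi_{\delta}$ is continuous, every $\cD$ as in Lemma~\ref{lem_lower} satisfies
\begin{equation}\label{concentration}
\E\left[\mathrm{dist}(\tau_{\cD},\mathop{\mathrm{argmin}}\Phi_{\delta})\right]\to0.
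\end{equation}

\section{Direct Part}\label{sec_direct}
By (\ref{tau}) and (\ref{concentration}), the vector $\x_{\cD}$ has the desired square error. However, it is not a function of the measurements. We show that a small fraction of the measurements supplies the missing $o(kL)$ nats.

\subsection{Reserved Measurements}
For fixed $j\geq2$, put $M'=\lfloor(1-1/j)M\rfloor$ and apply Theorem~\ref{th_CLT} to $V=O^{M'}$. The resulting set satisfies (\ref{concentration}) with $(1-1/j)\delta$ in place of $\delta$. As $j\to\infty$, all minimizers of $\Phi_{(1-1/j)\delta}$ tend to the unique minimizer $\tau_{*}$. Letting $j$ grow sufficiently slowly with $N$, we obtain $M'<M$ and a set $\cD$, generated from $(\x,O^{M'})$, such that
\begin{equation}\label{direct1}
H(\x_{\cD}|O^{M'})=o(M-M'),\quad \E[|\tau_{\cD}-\tau_{*}|]\to0.
\end{equation}
The sum of $I(\x_{\cD};O_{m+1}|O^{m})$ over $M'\leq m<M$ is at most $H(\x_{\cD}|O^{M'})$. For these $m$, $O_{m+1}$ is a new measurement relative to $(\x_{\cD},O^{m})$. Thus, some $m=m(N)$ in this range satisfies
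\begin{equation}\label{direct2}
I(\x_{\cD};y|\A,O^{m})\to0.
\end{equation}

We next apply Theorem~\ref{th_CLT} to $V=(O^{M},\x_{\cD})$. Call the resulting set $\cD_{1}$, and put $\cF_{1}=(V,\x_{\cD_{1}})$. By (\ref{direct1}) and the convexity of $\dBL$, the set $\cD_{1}$ also satisfies (\ref{P1}) and (\ref{P3}) for the side information $O^{M}$. Hence, (\ref{concentration}) gives $\tau_{\cD_{1}}\to\tau_{*}$ in mean.

For $n\in\cD$ we have $\E[x_{n}|\cF_{1}]=x_{n}$, so that (\ref{P2}) implies $\E[\|\x_{\cD\setminus\cD_{1}}\|^{2}]=o(k)$. Both $k^{-1}\|\x_{\cD}\|^{2}$ and $k^{-1}\|\x_{\cD_{1}}\|^{2}$ tend to $P-\tau_{*}$. Consequently,
\begin{equation}\label{direct3}
\E[\|\x_{\cD}-\x_{\cD_{1}}\|^{2}]=o(k).
\end{equation}
By (\ref{riesz}), we may therefore replace $(\z_{\cD_{1}},\tau_{\cD_{1}})$ by $(\z_{\cD},\tau_{*})$ in (\ref{P3}). Using the convexity of $\dBL$ again and the Lipschitz continuity of $\z\mapsto W_{\z}$, we arrive at
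\begin{equation}\label{direct4}
\E\left[\dTV\big(\mathcal{L}(y|\A,O^{m},\x_{\cD}),Q_{\tau_{*},\z_{\cD}}\big)\right]\to0.
\end{equation}

\subsection{Proof of Theorem~\ref{th_direct}}
Let $\x'$ be a conditionally independent copy of $\x_{\cD}$ given $O^{m}$, and put $\z'=k^{-1/2}\A\x'$. By (\ref{direct2}), Pinsker's inequality, and (\ref{direct4}), both $Q_{\tau_{*},\z_{\cD}}$ and $Q_{\tau_{*},\z'}$ are within total variation $o(1)$ of $\mathcal{L}(y|\A,O^{m})$ in mean. The map $\bs{v}\mapsto Q_{\tau_{*},\bs{v}}$ is continuous and injective, so that its restriction to a compact set has a uniformly continuous inverse. Since $\z_{\cD}$ and $\z'$ are tight, $\z_{\cD}-\z'\to0$ holds in probability.

By (\ref{P2}), (\ref{direct3}), and (\ref{riesz}), $\z_{\cD}-\E[\z|\cF_{1},\A]$ tends to zero in mean square. Lemma~\ref{lem_prior} thus implies that $\|\z_{\cD}\|^{2}$ is uniformly integrable, and so is $\|\z'\|^{2}$. The lower bound in (\ref{riesz}) now gives
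\begin{equation}
k^{-1}\E[\|\x_{\cD}-\x'\|^{2}]\leq K\E[\|\z_{\cD}-\z'\|^{2}]\to0.
\end{equation}
By (\ref{tau}) and (\ref{direct1}), the randomized estimator $\x'$ has square error $\tau_{*}+o(1)$. The posterior mean is at least as good, which proves Theorem~\ref{th_direct}.

\section{Converse Part}\label{sec_converse}
We give the estimator the disclosed elements for free.

\begin{IEEEproof}[Proof of Theorem~\ref{th_converse}]
Apply Theorem~\ref{th_CLT} to $V=O^{M}$. Since $\hat{\x}(O^{M})$ and $\x_{\cD}$ are functions of $\cF$,
\begin{align}
&\E[\|\x-\hat{\x}(O^{M})\|^{2}]\geq\E[\|\x-\E[\x|\cF]\|^{2}]\nonumber\\
&=\E[\|\x-\x_{\cD}\|^{2}]-\E[\|\E[\x|\cF]-\x_{\cD}\|^{2}].
\end{align}
By (\ref{tau}) and (\ref{P2}), the last line is $k\E[\tau_{\cD}]+o(k)$. By (\ref{concentration}), it is at least $k\tau_{*}-o(k)$.
\end{IEEEproof}

\section{Examples}\label{sec_examples}
\subsection{Matrices and Channels}
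The following rows satisfy Assumption~\ref{A_rows}.
\begin{itemize}
\item \emph{Hadamard:} a uniformly random row of any $N\times N$ Hadamard matrix. Here, $\E[\A^{\T}\A]=\bs{I}_{N}$ and $\bs{C}_{n}=0$. No randomization of the columns is needed.
\item \emph{Fourier:} $\bs{a}_{n}=\sqrt{2}(\cos(2\pi nf/N),\sin(2\pi nf/N))^{\T}$ with $f$ uniform on $\{0,\ldots,N-1\}$. Here, $\E[\|\A\bs{v}\|^{2}]=2\|\bs{v}\|^{2}$, and $\mathrm{Tr}(\bs{C}_{n}\bs{C}_{l})=2\cos(4\pi(n-l)f/N)$ has zero mean unless $N$ divides $2(n-l)$.
\item \emph{Cosine:} $a_{n}=\sqrt{2}\cos(\pi f(n-1/2)/N)$ for $f\neq0$ and $a_{n}=1$ for $f=0$. Here, $\E[\A^{\T}\A]=\bs{I}_{N}$, and the terms in (\ref{flat}) are $\mathcal{O}(1/N)$ unless $l\in\{n,N+1-n\}$.
\item \emph{Independent elements} from a fixed distribution with zero mean, unit variance, and finite sixth moment.
\item \emph{Correlated Gaussian:} $\A^{\T}\sim\mathcal{N}(\bs{0},\bs{\Sigma})$, where $\bs{\Sigma}$ has unit diagonal and bounded condition number. The sum in (\ref{flat}) is $2\|\bs{\Sigma}\|^{2}=\mathcal{O}(N)$.
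\end{itemize}

Assumption~\ref{A_channel} holds for any Lipschitz function of $\z$ observed in Gaussian noise, and for any quantization of such an output. It also holds for logistic regression. The injectivity in Theorem~\ref{th_direct} holds for the linear, noisy one-bit, and logistic channels, because the output mean under $Q_{\tau,v}$ is strictly increasing in $v$.

\subsection{Thresholds}
The minimum in (\ref{R}) is attained by removing the largest amplitudes first. Thus, $R$ is linear between the breakpoints $0$ and $\tau_{u}=\E[U^{2}1(U^{2}\leq u^{2})]$, $u\in\mathcal{U}$, with $R(0)=1$ and $R(\tau_{u})=\PP(U^{2}>u^{2})$. By Lemma~\ref{lem_J}, $\Phi_{\delta}$ is concave between breakpoints. Its minimum is therefore attained at a breakpoint, and the minimizer is unique unless two breakpoints tie. Each pair ties for at most one $\delta$.

In the linear model, $J(\tau)=2^{-1}\log(1+\tau/\sigma^{2})$. Zero is the unique minimizer if $\delta J(\tau_{u})>\PP(U^{2}\leq u^{2})$ holds for all $u$. It is not a minimizer if the reverse strict inequality holds for some $u$. For $|U|=1$, the only breakpoints are $0$ and $1$. This proves Corollary~\ref{corollary}.

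As an example of partial recovery, let $\sigma^{2}=1$ and let $U$ be uniform on $\{1,3\}$. For each of the real ensembles above, the minimum square error tends to $5$ for $\delta<1/\log4$, to $1/2$ for $1/\log4<\delta<1/\log(3/2)$, and to $0$ for larger $\delta$.

For $|U|=1$ and any channel, the limit in (\ref{formula}) is $\min\{1,\delta J(1)\}$. For instance, noisy Fourier magnitudes leave entropy $H(\x|O^{M})=o(kL)$ if and only if $\delta J(1)\geq1$, exactly as in phase retrieval with complex Gaussian rows.

\subsection{Sparse Superposition Codes}
In a sparse superposition code~\cite{Joseph12}, a message selects one column from each of $k$ sections of size $N/k$. The rate is $kL/M\to1/\delta$. Take random rows of a Hadamard matrix as the dictionary, and permute its columns uniformly at random. For every message, the permuted support is uniform, so that Corollary~\ref{corollary} applies with $U=1$. Let the decoder select the largest element of the estimate in each section. Every wrong section contributes at least $1/2$ to $\|\x-\hat{\x}\|^{2}$. Hence, the section error rate vanishes at all rates below the capacity $2^{-1}\log(1+\sigma^{-2})$.

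\section{Conclusions}\label{sec_conclusions}
For sublinear sparsity, the mutual information per $k\log(N/k)$ nats is asymptotically the same for all matrices with i.i.d.\ rows satisfying Assumption~\ref{A_rows}. For identifiable channels, so is the minimum square error away from finitely many values of $\delta$. In particular, subsampled Fourier and Hadamard matrices have the same sample complexity as Gaussian matrices, including the prefactor.

These results are information-theoretic and do not provide an efficient estimator. They also use the random selection of the rows. Whether (\ref{formula}) holds for every deterministic incoherent tight frame remains open.

\appendices

\section{Proofs of Lemmas~\ref{lem_entropy}--\ref{lem_Fourier}}\label{app_elementary}
\begin{IEEEproof}[Proof of Lemma~\ref{lem_entropy}]
Every fixed set $B$ satisfies $\PP(\cB=B)\leq\PP(B\subset\cS)\leq(k/N)^{|B|}$, which gives the lower bound. With $b=\E[|\cB|]\leq k$, subadditivity and concavity of entropy give $H(\cB)\leq b\log(eN/b)\leq bL+k$. The non-zero values add at most $k\log|\mathcal{U}|$.
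\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_continuity}]
The entropy $H(X|Z)$ is the minimum of $\E[-\log p(X|Z)]$ over conditional distributions $p$. Replacing $p$ by $(1-\eta)p+\eta/q$ costs at most $-\log(1-\eta)$ and confines the integrand to $[0,\log(q/\eta)]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_J}]
Write the channel input as $\bs{Z}_{1}+\bs{Z}_{2}+\bs{Z}_{3}$, with independent Gaussian terms of variances $P-\tau-\epsilon$, $\epsilon$, and $\tau$ per coordinate. The chain rule gives $J(\tau+\epsilon)-J(\tau)=I(\bs{Z}_{2};Y|\bs{Z}_{1})$. This lies between $0$ and $\E[D(Q_{\tau,\bs{Z}_{1}+\bs{Z}_{2}}\|Q_{\tau,\bs{Z}_{1}})]\leq Kd\epsilon$. Conditioning on an additional independent summand of $\bs{Z}_{3}$ cannot decrease it. Thus, the increments of $J$ are non-increasing in $\tau$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_prior}]
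Let $\A'$ be an independent copy of $\A$. Attach i.i.d.\ bounded pairs $(\bs{b}_{n},\bs{b}_{n}')\in\mathbb{R}^{2d}$ to the elements of $\cS$. We claim that
\begin{equation}
\Xi=k^{-1/2}\sum_{n\in\cS}(\bs{b}_{n}^{\T}\bs{a}_{n}+\bs{b}_{n}'^{\T}\bs{a}_{n}')
\end{equation}
converges in distribution and in second moment to $\mathcal{N}(0,s)$, with $s=\E[\|\bs{b}_{n}\|^{2}+\|\bs{b}_{n}'\|^{2}]$.

Generate $\cS$ by drawing $k$ indices with replacement and redrawing the repeated ones. The redrawing changes the coefficient vectors by $\mathcal{O}(k^{2}/N)=o(k)$ in expected squared norm. By (\ref{riesz}), we may thus sample with replacement, so that the summands are i.i.d.\ given $(\A,\A')$.

By (\ref{riesz}) for the all-one vector, the conditional mean of $\Xi$ has second moment $\mathcal{O}(k/N)$. By (\ref{flat}), $N^{-1}\A\A^{\T}\to\bs{I}_{d}$ in mean square, while (\ref{riesz}) gives $\E[\|\A\A'^{\T}\|^{2}]\leq K^{2}N$. Hence, the conditional variance tends to $s$ in mean. The sum of the third absolute moments has expectation $\mathcal{O}(k^{-1/2})$. Lyapunov's CLT proves the claim.

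Taking $\bs{b}_{n}'=\bs{0}$ and using the Cram\'er--Wold device gives the convergence of $(\z_{\cB},\z-\z_{\cB})$ and of $\z$. Together with the convergence of second moments, this gives uniform integrability. Taking $\bs{b}_{n}=-\bs{b}_{n}'=x_{n}\bs{\lambda}$ shows that the second absolute moment of the left-hand side of (\ref{quenched}) tends to $e^{-P\|\bs{\lambda}\|^{2}}$. This is the square of its limiting mean, so that (\ref{quenched}) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_Fourier}]
Convolve both distributions with $\mathcal{N}(\bs{0},\eta\bs{I}_{d})$, which moves each by at most $\sqrt{d\eta}$ in $\dBL$. By Fourier inversion and dominated convergence, the supremum distance between the two densities tends to zero in mean. By the bound on second moments, so does their total variation distance. Finally, let $\eta\to0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th_CLT}}\label{app_CLT}
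\subsection{Overview}
The proof has four steps. First, we choose $\cD$ so that further elements cannot be located cheaply. This is an increment argument of the kind used for regularity lemmas~\cite{Tao06}. We then reveal a small random fraction of the remaining elements, as in the pinning method~\cite{Montanari08}. Any bounded function of the row built from the revealed elements must be nearly orthogonal to the columns of most unrevealed ones. Otherwise, Bessel's inequality would put those elements in a short list.

Second, we replace the sparse weights that describe the revealed elements by Gaussian weights with a small mean $t$. This uses Lindeberg's method~\cite{Chatterjee06}, applied to the weights and not to the matrix. Third, we extend the orthogonality to all $t$ by analytic continuation. Last, we read it as the differential equation of the Gaussian characteristic function, as in the Stein--Tikhomirov method~\cite{Tikhomirov80}.

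\subsection{Choice of the Disclosed Set}
Fix $\Lambda\geq1$. We construct $\cD$ that satisfies (\ref{P2}), (\ref{P3}), and
\begin{equation}\label{cost}
H(\x_{\cD}|V)\leq(k+1)L/\Lambda.
\end{equation}
The theorem follows by letting $\Lambda$ grow sufficiently slowly.

Among all conditional distributions of $\cD\subset\cS$ given $(\x,V)$, choose one for which $\E[|\cD|]-(\Lambda/L)H(\x_{\cD}|V)$ is within $1$ of its supremum. Comparison with the empty set gives (\ref{cost}). Let $\cT=\cS\setminus\cD$. Comparison with $\cD\cup\cB$ gives
\begin{equation}\label{stable}
\E[|\cB|]\leq\frac{\Lambda}{L}H(\x_{\cB}|\cF)+1
\end{equation}
for every random set $\cB\subset\cT$.

To prove (\ref{P2}), put $\bar{\x}=\E[\x_{\cT}|\cF]=\E[\x|\cF]-\x_{\cD}$ and fix $\epsilon>0$. The list $\{n:|\bar{x}_{n}|>\epsilon\}$ is determined by $\cF$ and has at most $k\umax/\epsilon$ elements. Its intersection $\cB$ with $\cT$ thus has $H(\x_{\cB}|\cF)=\mathcal{O}(k)$, and (\ref{stable}) gives $\E[|\cB|]=o(k)$. Therefore,
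\begin{equation}
\E[\|\bar{\x}\|^{2}]=\E[\bar{\x}^{\T}\x_{\cT}]\leq\epsilon\umax k+o(k),
\end{equation}
which proves (\ref{P2}).

The rest of this appendix proves (\ref{P3}). Fix a unit vector $\bs{e}\in\mathbb{R}^{d}$ and define
\begin{equation}
\phi_{n}=\bs{e}^{\T}\bs{a}_{n},\quad \xi_{n}=k^{-1/2}x_{n}\phi_{n},\quad \zeta_{\cB}=\sum_{n\in\cB}\xi_{n}.
\end{equation}
Let $\langle\cdot\rangle$ denote the expectation over $\A$ alone. The dual form of the upper bound in (\ref{riesz}) is Bessel's inequality
\begin{equation}\label{Bessel}
\sum_{n=1}^{N}|\langle h\phi_{n}\rangle|^{2}\leq K\langle|h|^{2}\rangle
\end{equation}
for complex functions $h$ of $\A$. Furthermore,
\begin{equation}
\Big\langle\Big(\sum_{n\in\cT}\xi_{n}^{2}-\frac{\|\x_{\cT}\|^{2}}{k}\Big)^{2}\Big\rangle
\leq\frac{\umax^{4}}{k^{2}}\sum_{n,l\in\cS}|\langle\mathrm{Tr}(\bs{C}_{n}\bs{C}_{l})\rangle|.
\end{equation}
Since $\cS$ is uniform, the right-hand side tends to zero in mean by Assumption~\ref{A_rows}. Together with (\ref{tau}) and the moment bound in (\ref{riesz}), this gives
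\begin{equation}\label{variation}
\sum_{n\in\cT}\xi_{n}^{2}-\tau_{\cD}\to0,\quad \sum_{n\in\cT}|\xi_{n}|^{3}\to0
\end{equation}
in probability.

\subsection{Sparse Weights}
For each $N$, let $g$ be any complex function of $(\cF,\A)$ with $|g|\leq1$. Split $\cT$ into $\cT_{1}$ and $\cT_{2}$ by independent fair coins. For real weights $\w=(w_{l})_{l\in\cT_{2}}$, define
\begin{equation}
h_{\w}=g\exp\Big(\ii\sum_{l\in\cT_{2}}w_{l}\xi_{l}\Big),\quad
c_{n}(\w)=\sqrt{k}\langle h_{\w}\phi_{n}\rangle.
\end{equation}
By (\ref{Bessel}), $\sum_{n=1}^{N}|c_{n}(\w)|^{2}\leq Kk$.

Fix $t>0$ and $\epsilon>0$, and put $\rho=t^{2}/(1+t^{2})$. Let $\mu_{0}$ be the distribution that takes the value $\{\rho(1-\rho)\}^{-1/2}$ with probability $\rho$ and zero otherwise. It has mean $t$ and variance $1$. Draw the weights independently from $\mu_{0}$, and let $\mathcal{R}$ be their support.

As a function of $\A$, $h_{\w}$ is determined by $(\cF,\x_{\mathcal{R}})$. So is the list $\{n\leq N:|c_{n}(\w)|>\epsilon\}$, which has at most $Kk/\epsilon^{2}$ elements. By Lemma~\ref{lem_entropy}, its intersection $\cB$ with $\cT_{1}$ satisfies
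\begin{equation}
H(\x_{\cB}|\cF)\leq H(\x_{\mathcal{R}})+\frac{Kk}{\epsilon^{2}}\log(1+|\mathcal{U}|)\leq\rho kL+\mathcal{O}(k).
\end{equation}
Using (\ref{stable}), $L\to\infty$, and $\rho\leq t^{2}$, we obtain
\begin{equation}\label{list}
\limsup\frac{1}{k}\E\left[|\{n\in\cT_{1}:|c_{n}(\w)|>\epsilon\}|\right]\leq\Lambda t^{2}.
\end{equation}
It is essential that the right-hand side does not depend on $\epsilon$.

\subsection{Gaussian Weights}
We prove that (\ref{list}) also holds for weights drawn from $\mu_{1}=\mathcal{N}(t,1)$. The following lemma ensures that a typical weight has little influence on every $c_{n}$.

\begin{lemma}\label{lem_pairs}
Let
\begin{equation}\label{Gamma}
\Gamma(h)=\frac{1}{k}\sum_{l\in\cS}\max_{n\in\cS\setminus\{l\}}|\langle h\phi_{l}\phi_{n}\rangle|,
\end{equation}
and let $\Gamma_{*}$ be its supremum over all complex functions $h$ of $\A$ with $|h|\leq1$. Then, $\E[\Gamma_{*}]\to0$.
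\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_pairs}.
\end{IEEEproof}

Take a smooth function $\psi$ on $\mathbb{C}$ with $1(|c|>2\epsilon)\leq\psi(c)\leq1(|c|>\epsilon)$, and put $\Psi(\w)=k^{-1}\sum_{n\in\cT_{1}}\psi(c_{n}(\w))$. In this subsection, constants may depend on $\psi$ and $t$. With $\partial_{l}=\partial/\partial w_{l}$, we have $\partial_{l}^{p}c_{n}=\sqrt{k}\langle h_{\w}(\ii\xi_{l})^{p}\phi_{n}\rangle$. By (\ref{Bessel}) and the sixth-moment bound,
\begin{equation}\label{derivatives}
\sum_{n}|\partial_{l}^{p}c_{n}(\w)|^{2}\leq Ck^{1-p},\quad p=1,2,3,
\end{equation}
uniformly in $\w$ and $l$. The chain rule and the Cauchy--Schwarz inequality give
\begin{align}
|\partial_{l}^{3}\Psi|&\leq\frac{C}{k}\sum_{n\in\cT_{1}}\left(|\partial_{l}c_{n}|^{3}+|\partial_{l}c_{n}||\partial_{l}^{2}c_{n}|+|\partial_{l}^{3}c_{n}|\right)\nonumber\\
&\leq\frac{C}{k}\Big(\max_{n\in\cT_{1}}|\partial_{l}c_{n}|+k^{-1/2}\Big).\label{third}
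\end{align}
Let $\w^{l,v}$ be $\w$ with $w_{l}$ replaced by $v$. From (\ref{derivatives}) with $p=2$,
\begin{equation}\label{move}
|\partial_{l}c_{n}(\w^{l,v})|\leq\umax|\langle h_{\w}\phi_{l}\phi_{n}\rangle|+Ck^{-1/2}|v-w_{l}|.
\end{equation}

Now draw the weights independently from $(1-s)\mu_{0}+s\mu_{1}$ for $s\in[0,1]$. Then,
\begin{equation}
\frac{d}{ds}\E[\Psi(\w)]=\E\bigg[\sum_{l\in\cT_{2}}\int\Psi(\w^{l,v})(\mu_{1}-\mu_{0})(dv)\bigg].
\end{equation}
Expand $\Psi(\w^{l,v})$ around $v=0$. The terms of degree at most two cancel, because $\mu_{0}$ and $\mu_{1}$ have the same mean and variance. We bound the remainder by (\ref{third}) and (\ref{move}). The function $h_{\w}$ in (\ref{move}) is the same for all $l$, and $\cT_{1}$ is disjoint from $\cT_{2}$. Thus,
\begin{equation}
\left|\frac{d}{ds}\E[\Psi(\w)]\right|\leq C(\E[\Gamma_{*}]+k^{-1/2})\to0
\end{equation}
uniformly in $s$. Hence, for all $t,\epsilon>0$, (\ref{list}) holds for $\w=t\bs{1}+\bs{\gamma}$, where $\bs{1}$ is the all-one vector and $\bs{\gamma}$ is an independent standard Gaussian vector.

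\subsection{Analytic Continuation}
We prove that, for every real $t$,
\begin{equation}\label{orthogonal}
\frac{1}{k}\E\bigg[\sum_{n\in\cT_{1}}|c_{n}(t\bs{1}+\bs{\gamma})|\bigg]\to0.
\end{equation}

We first bound the tail of $\zeta=\zeta_{\cT_{2}}$. By (\ref{P2}) and (\ref{riesz}), $\zeta_{\cD}-\E[\zeta_{\cS}|\cF,\A]\to0$ in mean square. Jensen's inequality gives
\begin{equation}
\PP\left(|\E[\zeta_{\cS}|\cF,\A]|>b+1\right)\leq\E[\max\{|\zeta_{\cS}|-b,0\}],
\end{equation}
and the right-hand side converges to its Gaussian value by Lemma~\ref{lem_prior}. Thus, $\zeta_{\cD}$ and $\zeta_{\cT}=\zeta_{\cS}-\zeta_{\cD}$ have sub-Gaussian tails in the limit. The difference $2\zeta-\zeta_{\cT}$ is a sum of the $\xi_{n}$, $n\in\cT$, with independent random signs. Hoeffding's inequality and (\ref{variation}) therefore give
\begin{equation}
\limsup\PP(|\zeta|>b)\leq Ce^{-cb^{2}}
\end{equation}
for every fixed $b>0$. Consequently, for any fixed $r>1$, we can choose $b_{N}\to\infty$ so slowly that $\E[e^{2r|\zeta|}1(|\zeta|\leq b_{N})]$ stays bounded.

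For complex $t$, define the entire functions
\begin{equation}
f_{n}(t)=\sqrt{k}\left\langle h_{\bs{\gamma}}e^{\ii t\zeta}1(|\zeta|\leq b_{N})\phi_{n}\right\rangle.
\end{equation}
For real $t$, (\ref{Bessel}) gives
\begin{equation}\label{truncation}
\frac{1}{k}\E\bigg[\sum_{n}|f_{n}(t)-c_{n}(t\bs{1}+\bs{\gamma})|^{2}\bigg]\leq K\PP(|\zeta|>b_{N})\to0.
\end{equation}
Pick $n$ uniformly from $\cS$. Let $F_{N}=f_{n}$ if $n\in\cT_{1}$, and $F_{N}=0$ otherwise. By (\ref{Bessel}) again, $\E[|F_{N}(t)|^{2}]$ is bounded uniformly in $N$ and $|t|<r$. The integral of $|F_{N}|^{2}$ over this disk thus has bounded expectation. By Montel's theorem, the random functions $F_{N}$ are tight for locally uniform convergence on the disk.

Let $F$ be any subsequential limit in distribution. It is a random holomorphic function. By (\ref{list}) for Gaussian weights, (\ref{truncation}), and the portmanteau theorem, $\PP(|F(t)|>\epsilon)\leq\Lambda t^{2}$ holds for all $t\in(0,r)$ and $\epsilon>0$. Letting $\epsilon\to0$ yields
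\begin{equation}
\PP(F(1/j)\neq0)\leq\Lambda/j^{2},\quad j=1,2,\ldots.
\end{equation}
By the Borel--Cantelli lemma, the zeros of $F$ accumulate at the origin almost surely. Hence, $F$ vanishes identically. It follows that $F_{N}(t)\to0$ in probability for every $|t|<r$, and also in mean because the second moments are bounded. Since $r$ is arbitrary, (\ref{truncation}) gives (\ref{orthogonal}).

\subsection{Characteristic Function}
For $\w=t\bs{1}+\bs{\gamma}$, we have $\langle h_{\w}\zeta_{\cT_{1}}\rangle=k^{-1}\sum_{n\in\cT_{1}}x_{n}c_{n}(\w)$. Thus, (\ref{orthogonal}) implies $\E[h_{\w}\zeta_{\cT_{1}}]\to0$. Averaging first over $\bs{\gamma}$ and the split, we obtain $\E[g\Theta]\to0$, with
\begin{equation}
\Theta=\frac{1}{2}\sum_{n\in\cT}\xi_{n}\prod_{l\in\cT\setminus\{n\}}\chi_{l},\quad
\chi_{l}=\frac{1+e^{\ii t\xi_{l}-\xi_{l}^{2}/2}}{2}.
\end{equation}
For small $\xi_{l}$,
\begin{align}
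\log\chi_{l}&=\frac{\ii t}{2}\xi_{l}-\frac{2+t^{2}}{8}\xi_{l}^{2}+\mathcal{O}(|\xi_{l}|^{3}),\\
\chi_{l}^{-1}&=1-\frac{\ii t}{2}\xi_{l}+\mathcal{O}(\xi_{l}^{2}).
\end{align}
With $\lambda=t/2$, (\ref{variation}) therefore gives
\begin{equation}\label{Theta}
\Theta-\frac{1}{2}e^{-(2+t^{2})\tau_{\cD}/8}(\zeta_{\cT}-\ii\lambda\tau_{\cD})e^{\ii\lambda\zeta_{\cT}}\to0
\end{equation}
in probability. Jensen's inequality and (\ref{riesz}) give $\E[|\Theta|^{2}]\leq\E[\zeta_{\cT_{1}}^{2}]\leq K\umax^{2}$, and $\E[\zeta_{\cT}^{2}]$ has the same bound. Thus, (\ref{Theta}) also holds in mean.

Let $\varphi(\lambda)=\E[e^{\ii\lambda\zeta_{\cT}}|\cF,\A]$. Recall that $\tau_{\cD}\in[0,P]$ is a function of $\cF$, so that
\begin{equation}\label{ODE}
\varphi'(\lambda)+\lambda\tau_{\cD}\varphi(\lambda)=\ii\E[(\zeta_{\cT}-\ii\lambda\tau_{\cD})e^{\ii\lambda\zeta_{\cT}}|\cF,\A].
\end{equation}
Choose $g$ as the conjugate phase of this conditional expectation. Then, $\E[g\Theta]\to0$ and (\ref{Theta}) show that (\ref{ODE}) tends to zero in mean, for every real $\lambda$. Its mean absolute value is bounded on compact sets of $\lambda$. Multiplying by $e^{\lambda^{2}\tau_{\cD}/2}$ and integrating from $\varphi(0)=1$, we obtain
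\begin{equation}
\E\left[|\varphi(\lambda)-e^{-\lambda^{2}\tau_{\cD}/2}|\right]\to0
\end{equation}
by dominated convergence. Since $\bs{e}$ is arbitrary, Lemma~\ref{lem_Fourier} applies to $\mathcal{L}(\z_{\cT}|\cF,\A)$. Shifting by $\z_{\cD}$, which is a function of $(\cF,\A)$, proves (\ref{P3}).

\section{Proof of Lemma~\ref{lem_pairs}}\label{app_pairs}
It suffices to treat real $h$. We first reduce the supremum to a small family by Maurey's sampling argument~\cite{Pisier81}.

Given $\cS$ and $h$, let $n(l)$ attain the maximum in (\ref{Gamma}). Choose the sign in $q_{l}=\pm\phi_{l}\phi_{n(l)}$ so that $\langle hq_{l}\rangle\geq0$. With $\bar{q}=k^{-1}\sum_{l\in\cS}q_{l}$, we have $\Gamma(h)=\langle h\bar{q}\rangle\leq\langle|\bar{q}|\rangle$. Fix an integer $r$. Since $\langle q_{l}^{2}\rangle\leq K^{2}$, the average $\tilde{q}$ of $r$ independently and uniformly sampled $q_{l}$ satisfies $\langle(\bar{q}-\tilde{q})^{2}\rangle\leq K^{2}/r$ in expectation, and hence for some sample. For this sample and $\tilde{h}=\mathrm{sign}(\tilde{q})$,
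\begin{equation}\label{Maurey}
\Gamma(\tilde{h})\geq\langle\tilde{h}\bar{q}\rangle\geq\langle|\bar{q}|\rangle-\frac{2K}{\sqrt{r}}\geq\Gamma(h)-\frac{2K}{\sqrt{r}}.
\end{equation}
List the elements of $\cS$ in uniformly random order. The function $\tilde{h}$ is specified by $2r$ positions in this list and $r$ signs. There are at most $(2k^{2})^{r}$ specifications.

Fix one specification and expose the indices at its positions, which determines $\tilde{h}$. For fixed $\epsilon>0$, join distinct $l,n\in\{1,\ldots,N\}$ by an edge if $|\langle\tilde{h}\phi_{l}\phi_{n}\rangle|>\epsilon$. By (\ref{Bessel}), all degrees are at most $\Delta=K^{2}/\epsilon^{2}$. Expose the other elements of $\cS$ one at a time. Each is adjacent to an earlier element with conditional probability at most $p_{N}=\Delta k/(N-k)\to0$. The number $Z$ of elements for which this happens satisfies
\begin{equation}
\PP(Z\geq\eta k)\leq2^{k}p_{N}^{\eta k}
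\end{equation}
for every fixed $\eta>0$ and large $N$. By the union bound, $Z<\eta k$ holds for all specifications simultaneously with probability tending to one.

Every edge inside $\cS$ has an endpoint among these $Z$ elements or the at most $2r$ elements exposed first. Thus, at most $(\Delta+1)(Z+2r)$ elements of $\cS$ have a neighbor in $\cS$. Each of them contributes at most $K$ to the sum in (\ref{Gamma}), and every other element contributes at most $\epsilon$. By (\ref{Maurey}), with probability tending to one,
\begin{equation}
\sup_{h}\Gamma(h)\leq\frac{2K}{\sqrt{r}}+\epsilon+K(\Delta+1)\left(\eta+\frac{2r}{k}\right).
\end{equation}
After $N\to\infty$, let $\eta\to0$, then $\epsilon\to0$ and $r\to\infty$. Since $\Gamma_{*}\leq K$, we obtain $\E[\Gamma_{*}]\to0$.

\begin{thebibliography}{99}
\bibitem{Takeuchi25}
K.~Takeuchi, ``Generalized approximate message-passing for compressed sensing with sublinear sparsity,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~6, pp. 4602--4636, 2025.

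\bibitem{Takeuchi26a}
K.~Takeuchi, ``Orthogonal approximate message-passing for sublinear sparsity,'' in \emph{Proc. IEEE Int. Conf. Acoust. Speech Signal Process.}, 2026.

\bibitem{Takeuchi26b}
K.~Takeuchi, ``Direct and converse theorems in estimating signals with sublinear sparsity,'' arXiv:2601.14621, 2026.

\bibitem{Wainwright09}
M.~J. Wainwright, ``Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, pp. 5728--5741, 2009.

\bibitem{Scarlett17}
J.~Scarlett and V.~Cevher, ``Limits on support recovery with probabilistic models: An information-theoretic framework,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~1, pp. 593--620, 2017.

\bibitem{Reeves20}
G.~Reeves, J.~Xu, and I.~Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' \emph{Math. Stat. Learn.}, vol.~3, pp. 259--313, 2020.

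\bibitem{Gamarnik17}
D.~Gamarnik and I.~Zadik, ``High dimensional regression with binary coefficients. Estimating squared error and a phase transition,'' in \emph{Proc. Conf. Learn. Theory}, 2017.

\bibitem{Luneau20}
C.~Luneau, J.~Barbier, and N.~Macris, ``Information theoretic limits of learning a sparse rule,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2020.

\bibitem{Korada11}
S.~B. Korada and A.~Montanari, ``Applications of the Lindeberg principle in communications and statistical learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.

\bibitem{Takeishi14}
Y.~Takeishi, M.~Kawakita, and J.~Takeuchi, ``Least squares superposition codes with Bernoulli dictionary are still reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{Candes06}
E.~J. Cand\`es, J.~Romberg, and T.~Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, pp. 489--509, 2006.

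\bibitem{Candes11}
E.~J. Cand\`es and Y.~Plan, ``A probabilistic and RIPless theory of compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, 2011.

\bibitem{Donoho09}
D.~L. Donoho and J.~Tanner, ``Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing,'' \emph{Phil. Trans. R. Soc. A}, vol.~367, 2009.

\bibitem{Barbier15}
J.~Barbier, C.~Sch\"ulke, and F.~Krzakala, ``Approximate message-passing with spatially coupled structured operators, with applications to compressed sensing and sparse superposition codes,'' \emph{J. Stat. Mech.}, 2015.

\bibitem{Wang24}
T.~Wang, X.~Zhong, and Z.~Fan, ``Universality of approximate message passing algorithms and tensor networks,'' \emph{Ann. Appl. Probab.}, vol.~34, no.~4, pp. 3943--3994, 2024.

\bibitem{Dudeja24}
R.~Dudeja, S.~Sen, and Y.~M. Lu, ``Spectral universality in regularized linear regression with nearly deterministic sensing matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~11, pp. 7923--7951, 2024.

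\bibitem{Mesforush26}
S.~Mesforush and R.~Parhi, ``Lasso universality under linearly dependent covariates in the sparse regime,'' arXiv:2608.08390, 2026.

\bibitem{Blasiok19}
J.~B{\l}asiok, P.~Lopatto, K.~Luh, J.~Marcinek, and S.~Rao, ``An improved lower bound for sparse reconstruction from subsampled Hadamard matrices,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2019.

\bibitem{Reeves19}
G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, pp. 2252--2283, 2019.

\bibitem{Reeves17}
G.~Reeves, ``Conditional central limit theorems for Gaussian projections,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.

\bibitem{Joseph12}
A.~Joseph and A.~R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, 2012.

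\bibitem{Tao06}
T.~Tao, ``Szemer\'edi's regularity lemma revisited,'' \emph{Contrib. Discrete Math.}, vol.~1, no.~1, 2006.

\bibitem{Montanari08}
A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.

\bibitem{Chatterjee06}
S.~Chatterjee, ``A generalization of the Lindeberg principle,'' \emph{Ann. Probab.}, vol.~34, no.~6, 2006.

\bibitem{Tikhomirov80}
A.~N. Tikhomirov, ``On the convergence rate in the central limit theorem for weakly dependent random variables,'' \emph{Theory Probab. Appl.}, vol.~25, no.~4, 1980.

\bibitem{Pisier81}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' in \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\end{thebibliography}

\end{document}
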